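\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\DD}{\mathbb D}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\eop}{\hfill\rule{1.8mm}{1.8mm}\medbreak}

\title{\LARGE \bf Dynamical networks with few measured nodes:\\
which edges need be kept?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every node of a network of linear transfer functions is excited and only $p$ nodes are measured, the network is generically identifiable exactly when the out-neighbors of each node have vertex-disjoint paths to the measured nodes. For networks that fail this condition, we ask which edges can be deleted, the other transfer functions being adjusted, without changing the measured response. If only causality must be preserved, one can always reach an identifiable subnetwork, with at most $p$ edges leaving each node, but it may be unstable. Our main result is that stability costs a factor two. Consider the stable networks whose transfer functions and unmeasured subnetworks are also stable. Every topology with given edge delays has a subgraph, with at most $2p$ edges leaving each node, on which almost all of them are reproduced exactly by a causal and stable network. This subgraph is found in polynomial time. The bound $2p$ is attained, and no bound in terms of $p$ holds without genericity or without the hypothesis on unmeasured subnetworks. For acyclic topologies we characterize all subgraphs that allow such a reproduction.
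\end{abstract}

\section{INTRODUCTION}\label{intro}
This paper is concerned with networks whose edges carry causal linear transfer functions, called modules, in which every node receives a known excitation and only some nodes are measured. Bazanella, Gevers, Hendrickx and Parraga \cite{BGHP,HGB} proved that such a network is generically identifiable if and only if the out-neighbors of every node can be joined to measured nodes by vertex-disjoint paths. We call this the \emph{path condition}. Later work has treated identifiability for all module values \cite{WTC} and under partial excitation \cite{LH,Hansson}.

The usual response to a failure of the path condition is to add sensors. Suppose instead that the sensors are fixed. The model then has redundant modules, and it is natural to remove the redundancy by setting some of them to zero. This raises three questions.
\begin{enumerate}
\item Does every network have the same measured response as an identifiable network on a subset of its own edges?
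\item If the smaller network must be stable, so that it can be simulated or built, how many edges need be kept?
\item Can these edges be read from the graph?
\end{enumerate}

The closest earlier results concern graphs and static models. After reversal of the edges, the graphs that satisfy the path condition are essentially the \emph{vertex-flames} of graph theory, and a theorem of Lov\'asz says that every rooted digraph contains a flame with the same connectivities from the root \cite{Lovasz,Joo}. Bil\`o et al.\ \cite{Bilo} showed that shortest systems of disjoint paths can be preserved with equally few edges. For static linear models with latent variables, Dai et al.\ \cite{Dai} characterized the edge deletions that preserve the model. These results settle the static form of question~1, and Theorem~\ref{causal} below is a dynamic version of them. Question~2 has no static counterpart.

For dynamical systems, Weerts et al.\ \cite{Weerts} eliminate nodes by transforming the network equations, and Gill and Li \cite{GL} look for an output-equivalent state-space network that shares few edges with a given one. Both constructions may create new edges. We have found no earlier answer to question~2, which is the main subject of this paper.

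Section~\ref{problem} states the problem, and Section~\ref{examples} shows on small networks what can go wrong. Section~\ref{basic} answers question~1. Section~\ref{pathbased} answers questions 2 and 3 for arbitrary topologies, for almost all networks whose modules and unmeasured subnetworks are stable. Section~\ref{acyclic} gives a necessary and sufficient condition for acyclic topologies, and Section~\ref{conclusion} concludes. The longer proofs are in the Appendix.

\section{Statement of the problem}\label{problem}
Let $V$ be a set of $L$ nodes, $E$ a set of directed edges without self-loops, and $\cC\subseteq V$ a set of $p$ measured nodes, with selection matrix $C$. As in \cite{BGHP}, the node signals satisfy
\[
w=Gw+r,\qquad y=Cw=CTr,\qquad T=(I-G)^{-1}.
\]
Transfer functions are written in the delay variable $z=q^{-1}$. The edge $e=(i,k)$ carries the module $G_e=G_{ki}$.

\noindent{\bf Standing assumptions.}
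\begin{itemize}
\item Each edge has a given integer delay $\ell_e=\ell_{ki}\geq0$, and every cycle has positive total delay.
\item A \emph{network on} $F\subseteq E$ is a real rational matrix $G$ that vanishes outside $F$ and is causal, in the sense that $z^{-\ell_e}G_e$ has no pole at $z=0$.
\end{itemize}
Thus $\det(I-G)$ equals $1$ at $z=0$. Every network considered in \cite{BGHP} has this form for suitable delays.

A network $G'$ \emph{reproduces} $G$ if $C(I-G')^{-1}=CT$, that is, if $CT(I-G')=C$. Let $t_i$ and $c_i$ be the $i$-th columns of $CT$ and $C$. The condition becomes
\begin{equation}\label{col}
t_i-c_i=\sum_k t_k\,G'_{ki}\qquad\text{for all } i\in V.
\end{equation}

Let $\DD$ be the closed unit disc and $\cS$ the ring of stable transfer functions, which are the real rational functions without poles in $\DD$. It is a principal ideal domain, and its units are the elements without zeros in $\DD$ \cite{Vid}. We call a network \emph{stable} if
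\begin{equation}\label{stab}
I-G=MD^{-1},
\end{equation}
where $M$ has entries in $\cS$, $\det M$ is a unit, and $D=\diag M$ is the diagonal part of $M$. Then $T=DM^{-1}$ is stable, which is the requirement made in \cite{BGHP}. Condition (\ref{stab}) also covers internal signals: the modules leaving node $i$ share a filter $1/M_{ii}$, and the filter outputs $M^{-1}r$ depend stably on $r$. As in \cite{BGHP}, a module of a stable network may be unstable in open loop. If the graph is acyclic, $M$ is triangular up to a reordering of the nodes. Stability of the network, of $T$, and of all modules are then equivalent.

We say that a network has \emph{integrity} if its modules are stable and $\det(I-G_{WW})$ is a unit for $W=V$ and for every set $W$ of unmeasured nodes. Such a network is stable, with $D=I$. A network with stable modules has integrity in each of the following cases:
\begin{itemize}
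\item the graph is acyclic;
\item $T$ is stable and every cycle contains a measured node;
\item the matrix $(\|G_{ki}\|_\infty)$ has spectral radius less than $1$.
\end{itemize}

Genericity refers to the leading impulse response coefficients. Given a network $\bar G$ on $E$ and $g\in\mathbb R^E$, put
\begin{equation}\label{pert}
G_e=\bar G_e+g_ez^{\ell_e}.
\end{equation}
A statement holds for \emph{almost all} networks of a class if, for every $\bar G$, the vectors $g$ for which (\ref{pert}) belongs to the class and violates the statement form a set of measure zero.

Our problem is the following: \emph{find a small set $F\subseteq E$ such that almost all networks on $E$ with integrity are reproduced by a stable network on $F$.}

\section{Motivating examples}\label{examples}
Consider a source $0$ joined to one measured node $j$ by $m$ parallel branches $0\to u_k\to j$, with zero delays. Let $\gamma_k$ and $\alpha_k$ be the first and second module on branch $k$. The response determines every $\alpha_k=t_{u_k}$ and the sum
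\[
t_0=\alpha_1\gamma_1+\dots+\alpha_m\gamma_m .
\]
Keeping only the first edge out of node $0$ gives an identifiable network, with $\gamma_1'=t_0/\alpha_1$. It is unstable whenever $\alpha_1$ has a zero in $\DD$ that $t_0$ does not share. For instance, if
\begin{equation}\label{diamond}
m=2,\quad \alpha_1=z-\tfrac12,\quad\alpha_2=z+\tfrac12,\quad\gamma_1=\gamma_2=1,
\end{equation}
both edges are needed, and this remains true after any small stable perturbation.

On the other hand, if $\alpha_1$ and $\alpha_2$ have no common zero in $\DD$, the B\'ezout identity gives stable solutions of $t_0=\alpha_1\gamma_1'+\alpha_2\gamma_2'$. Two edges then suffice, however large $m$ is.

Genericity matters here. Take distinct $z_1,\dots,z_m\in(0,1)$, $\alpha_k=\prod_{l\ne k}(z-z_l)$ and $\gamma_k=1$. Only branch $k$ transmits at $z=z_k$, so a stable network needs all $m$ edges.

With cycles, the nodes cannot be treated independently. Take the third example of \cite{BGHP}, with edges $(1,2)$, $(2,1)$, $(2,3)$, $(3,1)$, $(3,2)$, and measure only node $1$. Generically, each equation (\ref{col}) has a rational solution using any one outgoing edge. But keeping $(2,3)$ and $(3,2)$ gives $G'_{32}=t_2/t_3$ and $G'_{23}=t_3/t_2$, so that $\det(I-G')$ vanishes identically. The difficulty in general is to solve all the equations (\ref{col}) in such a way that the closed loop has no pole anywhere in $\DD$.

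\section{Basic results}\label{basic}
\noindent{\bf Notations and definitions:}
\begin{itemize}
\item $N_i(F)$ is the set of out-neighbors of $i$ in $F$, and $N_i=N_i(E)$. A path may consist of a single node.
\item A \emph{bottleneck of $i$ in $F$} is a set of nodes that meets every path of $F$ from $N_i(F)$ to $\cC$.
\item $b_i$ is the smallest size of a bottleneck of $i$ in $E$. Thus $b_i\le p$, and by Menger's theorem $b_i$ is the largest number of vertex-disjoint paths from $N_i$ to $\cC$.
\item A \emph{fan} of $i$ is a system of $b_i$ such paths, and its \emph{base} is the set of their first nodes. Its delay is the total delay of the paths and of the edges from $i$ to the base.
\item A fan of $i$ is \emph{fastest} if it has the least delay, denoted $\tau_i$.
\end{itemize}

We use the classical expansion that follows from Jacobi's formula for the minors of an inverse. If $|R|=|B|$, then
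\begin{equation}\label{minor}
\det(I-G)\,\det T_{RB}=\sum_\Gamma\pm\prod_{e\in\Gamma}G_e .
\end{equation}
Here $\Gamma$ runs once through the edge sets of the vertex-disjoint unions of $|B|$ paths from $B$ to $R$ and any number of cycles. In particular, $(t_k)_{k\in N_i}$ has rank at most $b_i$, with equality when the modules are indeterminates.

\begin{theorem}\label{causal}
1) Every network $G$ on $E$ is reproduced by a network $G'$ on a set $F_0\subseteq E$ that satisfies the path condition and has $|N_i(F_0)|\le b_i$ for all $i$. No other network on $F_0$ reproduces $G$.\\
2) Choose the base $B_i$ of a fastest fan at each node. For almost all $G$, one can take $N_i(F_0)=B_i$.
\end{theorem}
\pf 1) Fix $i$ and put $a_k=z^{\ell_{ki}}t_k$ for $k\in N_i$. Let $\rho\le b_i$ be the rank of these columns, and select $\rho$ independent rows. Let $B_i$ be a set of $\rho$ columns whose minor on these rows has the lowest order at $z=0$. By Cramer's rule, $a_l=\sum_{k\in B_i}\lambda_{kl}a_k$ for all $l\in N_i$, where $\lambda_{kl}$ has no pole at $0$. The modules
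\[
G'_{ki}=z^{\ell_{ki}}\sum_{l\in N_i}\lambda_{kl}\,z^{-\ell_{li}}G_{li},\qquad k\in B_i,
\]
are causal and satisfy (\ref{col}). They are unique because the $t_k$, $k\in B_i$, are independent. These vectors are also columns of $C(I-G')^{-1}$, so (\ref{minor}) applied to $G'$ gives $|B_i|$ disjoint paths from $B_i$ to $\cC$ in $F_0$.

2) By (\ref{minor}), every $b_i\times b_i$ minor of $(a_k)$ has order at least $\tau_i$. For the minor defined by the first and last nodes of the chosen fan, the coefficient of $z^{\tau_i}$ is a nonzero polynomial in $g$. Where it does not vanish, the base of this fan is a valid choice in part 1. \eop

The relation between orders of minors and shortest path systems used in part 2 goes back to \cite{vdW91}.

\section{Path-based results}\label{pathbased}
In the first example, keeping only the edge $(0,u_1)$ made $\{u_1\}$ a bottleneck of node $0$, and the zeros behind this new bottleneck became poles. This suggests two conditions on $F\subseteq E$, to be imposed at every node $i$.
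\begin{itemize}
\item[(A)] Every bottleneck of $i$ in $F$ with at most $b_i$ nodes is a bottleneck of $i$ in $E$.
\item[(B)] $N_i(F)$ contains the base of a fastest fan of $i$ in $E$.
\end{itemize}

\begin{theorem}\label{suff}
If $F$ satisfies (A) and (B), then almost all networks on $E$ with integrity are reproduced by a stable network on $F$.
\end{theorem}
\pf see Appendix.

The proof first shows that it is enough to solve the problem near each point of $\DD$ separately. Condition (B) gives a solution at $z=0$. Condition (A) gives one wherever $G(z)$ avoids an algebraic set of codimension two, which a generic curve $z\mapsto G(z)$ does for all $z\neq0$. The link between small separators and generic zeros is familiar from structured systems \cite{vdW99}.

The two conditions can always be met with few edges.
\begin{theorem}\label{sparse}
There is a set $F\subseteq E$ that satisfies (A) and (B) and has $|N_i(F)|\le2b_i$ for all $i$. It can be computed in polynomial time from $E$, $\cC$ and the delays.
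\end{theorem}
\pf see Appendix.

Theorem~\ref{sparse} is a close relative of the results on subgraphs that preserve reachability or flows after a failure \cite{BCR,Bansal}, where the same doubling of degrees occurs. Combining the two theorems gives our main result.

\begin{corollary}\label{main}
Every topology with given delays has a subgraph, with at most $2b_i\le 2p$ edges leaving each node $i$, on which almost all networks with integrity are reproduced by a stable network.
\end{corollary}

For these networks, at most $2pL$ of the possibly $L(L-1)$ edges account for every experiment, and the same edges serve for almost all module values. We saw in Section~\ref{examples} that genericity cannot be dropped. The constant and the integrity hypothesis are also needed. Open sets refer to the $H_\infty$ norm of the modules.

\begin{theorem}\label{sharp}
1) For every $p\geq1$ there are an acyclic topology with $p$ measured nodes, a node with $2p$ outgoing edges, and a nonempty open set of networks with integrity, such that every stable network on $E$ reproducing one of them uses all these $2p$ edges.\\
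2) For every $m\geq1$ there are a topology with one measured node, a node with $m$ outgoing edges, and a nonempty open set of stable networks with stable modules, such that every stable network on $E$ reproducing one of them uses all these $m$ edges.
\end{theorem}
\pf 1) Take $p$ copies of (\ref{diamond}) that share only the source $0$. The equations (\ref{col}) split into those of the copies.

2) Take the $m$ branches of Section~\ref{examples}, with $\alpha_k=1$, and distinct $z_1,\dots,z_m\in(0,1)$. Attach to each $u_k$ a cycle $u_k\to v_k\to u_k$ with modules $z/z_k$ and $1$, and add the edge $(j,0)$ with module $z$. The edges $(u_k,v_k)$ and $(j,0)$ have delay one. Put $\pi=\prod_k(1-z/z_k)$ and define constants $\gamma_k$ by the partial fraction expansion
\[
\frac{\pi-1}{z\pi}=\sum_k\frac{\gamma_k}{1-z/z_k}.
\]
Then $\det(I-G)=\pi-(\pi-1)=1$, so the network is stable. Moreover $t_j=\pi$ and $t_{u_k}=\pi/(1-z/z_k)$. Hence $t_j$ has a zero inside $\DD$ at which $t_{u_k}\neq0$, and by Rouch\'e's theorem this holds for all nearby networks.

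Suppose that a stable network $I-MD^{-1}$ reproduces one of them without the edge $(0,u_k)$. No edge enters $W=\{u_k,v_k\}$, so $\det M_{WW}$ divides $\det M$ and is a unit. The columns $W$ of $CTM=CD$ read $t_WM_{WW}=-t_jM_{jW}$. Thus $t_{u_k}\in t_j\cS$, a contradiction. \eop

\section{A converse for acyclic networks}\label{acyclic}
When there are no cycles, conditions (A) and (B) describe exactly which sets of edges may be kept.

\begin{theorem}\label{iff}
Let $E$ be acyclic. Almost all stable networks on $E$ are reproduced by a stable network on $F\subseteq E$ if and only if $F$ satisfies (A) and (B).
\end{theorem}
\pf see Appendix.

We can now say when deleting edges gives identifiability and stability together.
\begin{corollary}\label{both}
Let $E$ be acyclic. A set $F$ as in Theorem~\ref{iff} can be chosen to satisfy the path condition if and only if every node $i$ has a fastest fan whose base is a bottleneck of $i$ in $E$.
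\end{corollary}
\pf If $F$ satisfies the path condition, then $|N_i(F)|\le b_i$. By (B), $N_i(F)$ is the base of a fastest fan. It is trivially a bottleneck in $F$, hence one in $E$ by (A).

For the converse, consider any acyclic network with stable modules and any bottleneck $Z$ of $i$ in its graph. Start from $t_i-c_i=\sum_kt_kG_{ki}$ and substitute the same equation repeatedly for each node outside $Z$ that appears. All these nodes are unmeasured, so we obtain
\begin{equation}\label{span}
t_i-c_i\in\sum_{k\in Z}\cS\,t_k .
\end{equation}
Taking for $Z$ the given bases shows that the unique network of Theorem~\ref{causal}, part 2, has stable modules. \eop

\section{Conclusions}\label{conclusion}
The size $b_i$ of the smallest bottleneck decides in \cite{BGHP} whether the edges leaving node $i$ are identifiable. We have shown that it also bounds how many of them need be kept. Causality requires at most $b_i$ edges. For almost all networks with integrity, causality and stability together require at most $2b_i$, and this bound is attained. In particular, there are open sets of stable networks for which every identifiable subnetwork with the same response is unstable.

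Two problems remain open. We have proved the necessity of (A) and (B) only for acyclic graphs, and we do not know the exact condition when there are cycles. Our proof also gives no bound on the orders or the gains of the new modules.

\section{Appendix}
An \emph{$F$-matrix} is a square matrix with arbitrary diagonal whose off-diagonal entry $(k,i)$ is zero unless $(i,k)\in F$. Given $G$, a \emph{local solution} at $z_0\in\DD$ is an $F$-matrix $M$ of complex rational functions, without pole at $z_0$, such that
\[
CTM=C\diag M,\qquad\det M(z_0)\ne0 .
\]
If $z_0=0$, we also require that no $z^{-\ell_e}M_e$ has a pole at $0$.

\begin{lemma}\label{glue}
If there is a local solution at every $z_0\in\DD$, then a stable network on $F$ reproduces $G$.
\end{lemma}
\pf Let $\Lambda_i$ be the set of vectors $v\in\cS^V$, supported on $N_i(F)\cup\{i\}$, such that $CTv=v_ic_i$ and $v_k\in z^{\ell_{ki}}\cS$ for $k\in N_i(F)$. It is a submodule of $\cS^V$, hence free of finite rank. The determinant is a multilinear form on $\Lambda_1\times\dots\times\Lambda_L$.

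Its values have no common zero $z_0\in\DD$. Indeed, multiply a local solution by a complex polynomial that is nonzero at $z_0$, so as to obtain polynomial entries with $z^{\ell_e}$ dividing $M_e$. The real and imaginary parts of column $i$, taken coefficientwise, belong to $\Lambda_i$. In the multilinear expansion of the determinant, at least one term is nonzero at $z_0$. The values therefore generate the unit ideal.

Over a principal ideal domain, a multilinear form with this property takes a unit value. To see this, regard it as a linear map from its last argument to the forms in the other arguments. The matrix of this map has coprime entries, so the first entry of its Smith form is a unit. Some value of the last argument thus gives a form with coprime coefficients, and we conclude by induction.

We obtain $M$ with columns in the $\Lambda_i$ and with $\det M$ a unit. Every cycle has a delay, so $\det M(0)=\prod_iM_{ii}(0)$, and all $M_{ii}(0)$ are nonzero. Hence $G'=I-M(\diag M)^{-1}$ is causal. It is stable and satisfies $CT(I-G')=C$. \eop

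\noindent{\bf The split graph.}
For the graph arguments, move the outgoing edges of each measured node $j$ to a new unmeasured source $j'$, so that $j$ becomes a sink. A path to $\cC$ can be stopped at its first measured node. Therefore, in every subgraph, $j'$ has the bottlenecks that $j$ had, and those of the unmeasured nodes are unchanged. Let $U$ be the set of unmeasured nodes of the split graph.

For $X\subseteq U$, let $\partial X$ be the set of out-neighbors of $X$ that lie outside $X$. The function $|\partial X|=|X\cup\partial X|-|X|$ is submodular. If $i\in X$, then $\partial X$ is a bottleneck of $i$. Conversely, every bottleneck $Z$ of $i\in U$ contains such a set $\partial X$: let $X$ consist of $i$ and the nodes reached from $N_i$ by paths that avoid $Z$. Hence
\[
b_i=\min\{|\partial X|:\ i\in X\subseteq U\}.
\]
By submodularity there is a smallest minimizer $X_i$. All its nodes are reachable from $i$. Put $Z_i=\partial X_i$.

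\begin{lemma}\label{tight}
1) If $k\in X_i$, then $X_k\subseteq X_i$.\\
2) $Z_i$ is the only bottleneck of $i$ that has at most $b_i$ nodes and is contained in $X_i\cup Z_i$.
\end{lemma}
\pf 1) We have $|\partial(X_i\cup X_k)|\ge b_i$, so submodularity gives $|\partial(X_i\cap X_k)|\le b_k$. Now use the minimality of $X_k$.

2) Such a bottleneck equals $\partial X$ for a minimizer $X$. Since $X\supseteq X_i$, it is disjoint from $X_i$, and so it equals $Z_i$. \eop

The next lemma is the core of the proof. We identify $x\in\mathbb C^E$ with the matrix that has entry $x_e$ on edge $e$.

\begin{lemma}\label{local}
Let $F$ satisfy (A). There is an algebraic set $\Sigma\subset\mathbb C^E$ of codimension at least two with the following property. Let $x^0\notin\Sigma$, and let $\det(I-x^0_{WW})\neq0$ for all sets $W$ of unmeasured nodes. Then there is an $F$-matrix $M(x)$ of rational functions, regular at $x^0$, with $\det M(x)=\det(I-x)$ and
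\[
C(I-x)^{-1}M(x)=C\diag M(x).
\]
\end{lemma}
\pf We work in the split graph until the last step. Its measured nodes and new sources lie on no cycle, so all principal minors of its matrix $I-x^0$ are nonzero.

Partition $U$ into classes according to the set $X_i$. Fix a class $J$, with common sets $X=X_i$ and $Z=Z_i$. We remove the unwanted entries in the columns $J$ by column operations inside $X$, one column at a time.

\emph{Step 1: the order of the columns.}
Let $H^*$ be obtained from $E$ by deleting the edges of $E\setminus F$ that leave $J$, and let $H^*[X]$ be its restriction to $X$. List $J$ as $i_1,\dots,i_s$ so that nodes in the same strong component of $H^*[X]$ are consecutive, and each component comes after the other components that it can reach.

Let $H_n$ be obtained from $E$ by making the deletions at $i_1,\dots,i_n$ only, so that $H_0=E$ and $H_s=H^*$. Let $\cA_n$ be the space of complex $H_n$-matrices. Let $\Omega_n$ be the Zariski open set of $A\in\cA_n$ such that $\det A_{XX}\neq0$ and $\det A_{QQ}\ne0$ for all $Q\subseteq X\setminus\{i_1,\dots,i_n\}$.

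Fix $n\geq1$ and write $i=i_n$, $H=H_{n-1}$ and $B=N_i(F)$. The columns $X$ of $A\in\cA_{n-1}$ are supported on $X\cup Z$. We must cancel column $i$ on the rows
\[
R=(X\cup Z)\setminus(B\cup\{i\}).
\]
Let $P$ be the set of nodes reached from $B$ by paths of $H$ contained in $X\setminus\{i\}$, and let $W=X\setminus(P\cup\{i\})$. No edge goes from $P$ to $W$, so
\[
K:=A_{R,\,X\setminus\{i\}}=
\begin{pmatrix}A_{WW}&0\\ *&K_1\end{pmatrix},
\]
where $K_1$ has rows $(P\cup Z)\setminus B$ and columns $P$.

\emph{Step 2: $A_{WW}$ is invertible on $\Omega_{n-1}$.}
Its determinant is the product of the $\det A_{QQ}$ over the strong components $Q$ of $H[X\setminus\{i\}]$ that lie in $W$. If $Q$ contains none of $i_1,\dots,i_{n-1}$, this factor is nonzero by definition.

Otherwise, let $k\in Q$ be one of these nodes. We claim that $k$ does not reach $i$ in $H[X]$. If it did, let $k'$ be the first node of $\{i_n,\dots,i_s\}$ on such a path. The part from $k$ to $k'$ lies in $H^*[X]$. Since $k$ is listed before $k'$, they belong to the same strong component of $H^*[X]$. This component contains $i$, which is listed after $k$ and not after $k'$. So $i$ reaches $k$ in $H^*[X]$, which gives $k\in P$, a contradiction.

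Thus $Q$ is also a strong component of $H[X]$, and $\det A_{QQ}$ is a factor of $\det A_{XX}\neq0$.

\emph{Step 3: $K_1$ has full row rank outside a set of codimension at least two.}
We show that every nonempty set $R'$ of rows of $K_1$ has free entries in more than $|R'|$ columns. These columns are $R'\cap P$, through the diagonal of $A$, and the set $P'$ of nodes of $P\setminus R'$ that have an edge into $R'$. Suppose that $|P'|\le|R'\cap Z|$. Then
\[
Z'=(Z\setminus R')\cup P'
\]
has at most $b_i$ nodes.

Take a path of $F$ from $B$ to $\cC$. By passing to a final segment, we may assume that it avoids $i$. It starts outside $R'$ and stays in $P$ until it first meets $Z$. It therefore meets $Z\setminus R'$, or it enters $R'$ from $P'$. So $Z'$ is a bottleneck of $i$ in $F$, and by (A) also in $E$. Lemma~\ref{tight} gives $Z'=Z$, so $P'$ and $R'\cap Z$ are empty. But then no edge enters the nonempty set $R'\subseteq P\setminus B$ from $P\setminus R'$, which contradicts the definition of $P$.

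By Hall's theorem, for each column of $K_1$ some maximal minor that omits this column is a nonzero polynomial. A common factor of the maximal minors thus involves no variable from any column, and is constant. This proves the claim, which is trivial if $K_1$ has no rows.

\emph{Step 4: induction over the columns.}
Call $A^0\in\Omega_n$ \emph{good} if there is a matrix $Y(A)$ of rational functions on $\cA_n$, regular at $A^0$, such that
\begin{itemize}
\item $AY(A)\in\cA_s$ and $\det Y(A)=1$ identically;
\item the columns $J$ of $Y$ are supported on $X$, and its other columns are those of the identity.
\end{itemize}
The good points form a Zariski open set. We show by downward induction on $n$ that its complement in $\Omega_n$ has codimension at least two. For $n=s$, take $Y=I$.

By Steps 2 and 3, the open sets on which a given maximal minor of $K$ is nonzero cover $\Omega_{n-1}$ up to codimension two. On such a set, Cramer's rule gives a regular solution $\xi$ of $K\xi=-A_{Ri}$. Let $\varphi(A)$ be obtained by adding $A_{:,X\setminus\{i\}}\,\xi$ to column $i$ of $A$. This operation preserves $\det A_{XX}$ and the other columns, so $\varphi(A)\in\Omega_n$. If $\varphi(A)$ is good, then so is $A$, by composition.

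The matrix $A$ can be recovered from $\varphi(A)$ and the deleted entries $A_{Ri}$. The fibers of $\varphi$ therefore have dimension at most $\dim\cA_{n-1}-\dim\cA_n$. So the preimage of a set of codimension at least two has codimension at least two, which completes the induction.

\emph{Step 5: assembling the classes.}
Goodness is invariant under right multiplication by an invertible diagonal matrix $D$, as one sees by using $D^{-1}Y(AD^{-1})D$. Among the matrices whose principal minors are all nonzero, the bad points therefore still have codimension at least two in the slice of matrices $I-x$. Let $\Sigma$ be the closure of the union of these bad sets over all classes.

For $x^0$ as in the statement, form one matrix $Y$ by taking the columns of each class from the matrix obtained for that class. By Lemma~\ref{tight}, $Y_{UU}$ is block triangular with respect to the classes, and each diagonal block has determinant $1$. A source $j'$ belongs to no $X_i$ with $i\ne j'$. It thus forms a class by itself, with $Y_{j'j'}=1$.

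Return to the original graph, and let $h_k$ be column $k$ of $I-x$. For unmeasured $i$ and measured $j$, define the columns
\[
M_{:i}=\sum_{k\notin\cC}h_kY_{ki},\qquad
M_{:j}=h_j+\sum_{k\notin\cC}h_kY_{kj'} .
\]
By construction, $M$ is an $F$-matrix with $M_{jj}=1$ for $j\in\cC$, and $\det M=\det(I-x)$. Finally $C(I-x)^{-1}h_k=c_k$, which is zero for $k\notin\cC$. Hence $C(I-x)^{-1}M=C=C\diag M$. \eop

\noindent{\bf Proof of Theorem~\ref{suff}}\\
Fix $\bar G$ in (\ref{pert}). If $G(z)=x\in\Sigma$ for some $z\neq0$, then $g_e=z^{-\ell_e}(x_e-\bar G_e(z))$. Such vectors $g$ lie in the image of a set of dimension at most $|E|-1$ under a rational map, and hence in a proper algebraic subset of $\mathbb C^E$. The real points of this subset have measure zero.

For every other $g$ such that $G$ has integrity, Lemma~\ref{local} applies with $x^0=G(z_0)$ for each $z_0\in\DD\setminus\{0\}$, and $M(G(z))$ is a local solution at $z_0$. By (B) and Theorem~\ref{causal}, almost all $G$ are reproduced by some network $G'$ on $F$, and $I-G'$ is a local solution at $0$. Lemma~\ref{glue} concludes the proof. \eop

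\noindent{\bf Proof of Theorem~\ref{sparse}}\\
Choose bases $B_i$ of fastest fans. By Theorem~\ref{causal}, the resulting set $F_0$ satisfies the path condition, and any $F\supseteq F_0$ satisfies (B). We pass to the split graph and treat the nodes of $U$ one at a time.

Let $H$ be the current graph, with $F_0\subseteq H\subseteq E$, and let $i$ be the next node. In this proof $\partial$, $X_i$ and $Z_i$ refer to $H$. It is enough to reduce the out-neighbors of $i$ to at most $2b_i$, keeping $B_i$, in such a way that no node $k$ acquires a new bottleneck with at most $b_k$ nodes. The numbers $b_k$ then never change, and (A) holds at the end.

Let $\partial^0$ be the boundary when only the out-neighbors $B_i$ are kept. This graph contains $F_0$, so $|\partial^0X|\ge b_i$ whenever $i\in X\subseteq X_i$. By submodularity, the family $\mathcal L$ of such sets with $|\partial^0X|=b_i$ is closed under union.

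For $u\in Z_i$, the members of $\mathcal L$ with $u\notin\partial^0X$ are also closed under union. If there are any, let $X^u$ be the largest. There is then a node
\[
k_u\in N_i(H)\setminus(X^u\cup\partial^0X^u).
\]
Otherwise $\partial X^u=\partial^0X^u$, so $X^u=X_i$ by minimality, which contradicts $u\in\partial X_i$. Keep the out-neighbors $B_i$ and the nodes $k_u$, at most $2b_i$ in all. Call the new graph $H'$ and its boundary $\partial'$. We claim that
\begin{equation}\label{star}
i\in X\subseteq X_i,\ \ |\partial'X|\le b_i\ \ \Longrightarrow\ \ \partial'X=Z_i .
\end{equation}
Indeed, such a set belongs to $\mathcal L$ and has $\partial'X=\partial^0X$, so $X\cup\partial^0X$ contains every $k_u$. Thus $X$ is contained in no $X^u$, and every $u\in Z_i$ lies in $\partial^0X$.

Now let $Z$ be a bottleneck of a node $k$ in $H'$, with $|Z|\le b_k$. Choose $X\subseteq U$ with $k\in X$ and $\partial'X\subseteq Z$. If $i\notin X$, then $\partial X=\partial'X$, and $Z$ is a bottleneck in $H$.

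Suppose that $i\in X$. By (\ref{star}), $\partial'X_i=\partial X_i$. Hence $\partial'(X\cup X_i)=\partial(X\cup X_i)$, and this set has at least $b_k\geq|\partial'X|$ nodes. Submodularity gives $|\partial'(X\cap X_i)|\le b_i$, and (\ref{star}) gives $Z_i\subseteq X\cup\partial'X$. It follows that
\[
\partial(X\cup X_i)\subseteq\partial'X\subseteq Z,
\]
so $Z$ is again a bottleneck of $k$ in $H$.

Each $B_i$ is found by a minimum cost flow computation, and each $X_i$ and $X^u$ by a minimum cut computation. \eop

\noindent{\bf Proof of Theorem~\ref{iff}}\\
Sufficiency is Theorem~\ref{suff}. For necessity, note that if $k$ is reachable from $N_i$, then $t_k$ does not depend on the modules leaving $i$.

Suppose that (B) fails at $i$. Put $a_k=z^{\ell_{ki}}t_k$, and let $\mathcal M$ consist of the combinations of the $a_k$, $k\in N_i(F)$, whose coefficients have no pole at $0$. By (\ref{minor}) and multilinearity, every $b_i\times b_i$ minor of vectors in $\mathcal M$ has order greater than $\tau_i$. For almost all $G$, some minor of $(a_k)_{k\in N_i}$ has order $\tau_i$, so some $a_l$ is not in $\mathcal M$. But (\ref{col}) requires
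\[
\sum_{k\in N_i}a_k\,z^{-\ell_{ki}}G_{ki}\in\mathcal M .
\]
With the other coordinates of $g$ fixed, this confines $(g_{ki})_{k\in N_i}$ to a proper affine subspace. By Fubini's theorem it cannot hold for almost all networks.

Suppose next that (A) fails at $i$, and let $Z$ be a minimal set that violates it. All its nodes are reachable from $N_i$, so $i\notin Z$. If a stable network on $F$ reproduces $G$, then (\ref{span}) holds, because that network has the same vectors $t_k$.

Regard the modules as indeterminates $x_e$, so that the $t_k$ and $v=t_i-c_i=\sum_{l\in N_i}t_lx_{li}$ are polynomial vectors. If $v$ is not in the $\mathbb R(x)$-span of $(t_k)_{k\in Z}$, a nonzero minor shows that (\ref{span}) fails for almost all $G$. Otherwise every $t_l$, $l\in N_i$, lies in this span, since the $x_{li}$ occur in none of these vectors. The span then has dimension $b_i=|Z|$, and
\[
v=\sum_{k\in Z}t_k\,\psi_k(x)
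\]
with unique rational functions $\psi_k$.

The $\psi_k$ are not all polynomials. Indeed, $E$ contains a path from $i$ to a measured node $j\neq i$ that avoids $Z$. Set $x_e=1$ on this path and $x_e=0$ elsewhere. Then entry $j$ of $v$ equals $1$, while entry $j$ of every $t_k$, $k\in Z$, equals $0$.

Write a non-polynomial $\psi_k$ as $f_1/f_2$ with $f_1,f_2$ coprime, and choose $x^0\in\mathbb C^E$ with $f_2(x^0)=0\neq f_1(x^0)$. Fix a non-real $z_0$ with $|z_0|<1$. By interpolation there is a network $\bar G$ with modules in $z^{\ell_e}\mathbb R[z]$ such that $\bar G(z_0)=x^0$ and $f_2(\bar G(1))\neq0$. By Rouch\'e's theorem, $\psi_k(G(z))$ has a pole near $z_0$ for all small $g$ in (\ref{pert}). For almost all of these $g$, the $t_k$, $k\in Z$, remain independent, so the coefficients in (\ref{span}) would have to be the $\psi_k(G(z))$. Hence (\ref{span}) fails on a set of positive measure. \eop

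\end{document}
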